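# Stable Set Polytopes as Faces: Planar Graphs and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xavier and Campêlo generate facets of the stable set polytope by contracting a hypertree of cliques of a graph $G$, which exhibits $\mathrm{STAB}(H)$, for the contracted graph $H$, as a face of $\mathrm{STAB}(G)$. We ask which stable set polytopes occur as faces, up to affine isomorphism, when $G$ is planar or has bounded treewidth. For planar $G$ they are exactly those of the string graphs, and every string graph arises from a subcubic planar graph by hypertree contractions alone. The same holds on every closed surface. The stable set polytopes of a class of graphs occur with $G$ of bounded treewidth if and only if the class has bounded clique-width and excludes some $K_{t,t}$ as an induced subgraph. In this case hypertree contractions do not suffice, because they never increase branchwidth.

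*Keywords:* stable set polytope, faces, string graphs, treewidth, rank-width

## 1 Introduction

All graphs considered are finite and simple. Writing $\chi^S$ for the incidence vector of a set $S$, the *stable set polytope* of a graph $G$ is

$$\mathrm{STAB}(G)=\mathrm{conv}\{\chi^S : S\subseteq V(G)\text{ contains no edge of }G\}.$$

We call $G$ a *host* of a graph $H$, and write $H\preceq G$, if $\mathrm{STAB}(H)$ is affinely isomorphic to a face of $\mathrm{STAB}(G)$, possibly the whole polytope. This relation is transitive. When it holds, every facet of $\mathrm{STAB}(H)$ can be lifted to a facet of $\mathrm{STAB}(G)$.

The classical procedures that subdivide edges [19], subdivide stars [2] or replace vertices with stars [3] all construct hosts. Undoing any of them yields a minor, so they cannot give a planar host to a nonplanar graph. Xavier and Campêlo [20] generalized them by replacing a clique with a strong hypertree of larger cliques, and their lifting method was later used to generate cuts [5]. Undoing this operation need not yield a minor, which suggests asking exactly which graphs have planar hosts.

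The closest result we know is due to Avis and Tiwary [1]. Using the crossover gadget of [8], they showed that every stable set polytope is a *projection* of a face of the stable set polytope of a planar graph of polynomial size. Maksimenko [14] studied containment as a face, without projection, between unrestricted families such as stable set, set partitioning and 3-assignment polytopes. In a different setting, Eppstein [7] used oriented string graphs to characterize the lattices of stable matchings whose graph of stably matchable pairs is planar.

In this paper, we determine the graphs that have planar hosts and the classes that have hosts of bounded treewidth.

- A graph has a planar host if and only if it is a string graph, and then the operation of [20] builds such a host. This extends to all closed surfaces (Theorem 3.3). Deciding whether a planar host exists is NP-complete, and the smallest one can be exponentially large (Corollary 3.4).
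- A class of graphs has hosts of bounded treewidth if and only if it has bounded rank-width (equivalently, bounded clique-width) and excludes some induced $K_{t,t}$ (Theorem 4.4). The largest rank-width of a graph with a host of treewidth at most $w$ is $\Theta(2^w)$ (Proposition 4.5).
- Hypertree contractions never increase branchwidth (Theorem 4.6), so the operation of [20] does not suffice for the second characterization.

The first result comes from viewing each vertex of $H$ as a connected region of $G$, and a hypertree of three triangles as a crossing of two regions. For the second, we use determinants to transfer a decomposition of $G$ to $H$. The other proper minor-closed classes of hosts are not characterized here, although we show that none of them hosts every graph.

## 2 Preliminaries

As in [20], $x_Q$ abbreviates $\sum_{v\in Q}x_v$. A $k$-uniform *strong hypertree*, $k\ge2$, is built from a single $k$-element hyperedge by repeatedly adding a hyperedge that consists of a new vertex and $k-1$ vertices of an existing hyperedge. Let $T=(V_T,\mathcal Q_T)$ be such a hypertree whose hyperedges are maximal cliques of $G$. Suppose that $G[V_T]$ is $k$-partite with classes $V_1,\dots,V_k$, and that $V_k$ has no neighbor outside $V_T$. The *hypertree contraction* $G_T$ is obtained by deleting $V_k$ and identifying each other class $V_i$ to a single vertex $v_i$.

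By [20, Lemma 3.3], the face $\{x\in\mathrm{STAB}(G):x_Q=1\ \forall Q\in\mathcal Q_T\}$ is affinely isomorphic to $\mathrm{STAB}(G_T)$. Hence $G_T\preceq G$. Two special cases will be used.

- A *path contraction* has $k=2$. It deletes a vertex of degree two whose neighbors are nonadjacent, and identifies those neighbors.
- A *gem contraction* has $k=3$. It applies to a vertex $z$ whose neighborhood induces a path $a_1b_1a_2b_2$. The hyperedges are the three triangles containing $z$, and the classes are $\{a_1,a_2\}$, $\{b_1,b_2\}$ and $\{z\}$.

A *clique system* is a set of constraints, each of the form $x_Q\le1$ or $x_Q=1$. Its graph $G$ joins two variables whenever they appear in a common constraint. The convex hull of its 0/1 solutions is a face of $\mathrm{STAB}(G)$.

Whenever $H\preceq G$, we fix an affine isomorphism $\varphi(y)=\varphi(0)+Dy$ from $\mathrm{STAB}(H)$ onto a face $F$ of $\mathrm{STAB}(G)$. The columns $d_h$ of $D$, $h\in V(H)$, are linearly independent. For a stable set $I$ of $H$, let $S_I$ be the stable set of $G$ with incidence vector $\varphi(\chi^I)$. We write $S_h$ for $S_{\{h\}}$ and $S_{hg}$ for $S_{\{h,g\}}$.

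**Lemma 2.1** *Let $S,S'$ be stable sets of $G$ with $\chi^S+\chi^{S'}=\chi^{S_I}+\chi^{S_J}$. Then $S=S_{I'}$ and $S'=S_{J'}$ for stable sets $I',J'$ of $H$ with $\chi^{I'}+\chi^{J'}=\chi^I+\chi^J$.*

**Proof.** The midpoint of $\chi^S$ and $\chi^{S'}$ lies in the face $F$, so both are vertices of $F$. Apply $\varphi^{-1}$. □

**Remark 2.2** Allowing combinatorial isomorphisms would not change the relation $\preceq$, by an argument in the spirit of [10]. Let $I\mapsto p(I)$ be the vertex map of a combinatorial isomorphism from $\mathrm{STAB}(H)$ to $F$. For distinct $h,g\in I$, the sets $I$, $I-h$, $I-g$, $I-h-g$ span a quadrilateral face. Every 0/1 quadrilateral is a parallelogram, so $p(I)=p(I-h)+p(I-g)-p(I-h-g)$. By induction, $p$ extends to an affine map onto $F$, which is injective because the dimensions agree.

A *string graph* on a closed surface $\Sigma$ is an intersection graph of curves in $\Sigma$. The sphere gives the usual string graphs. By polygonal approximation, perturbation and smoothing of self-crossings, every string graph has a *standard representation*: the curves are simple arcs with finitely many common points, each a proper crossing of exactly two arcs. See [15, Section 2] for the plane; the same argument applies on any surface.

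A *layout* of a graph is a tree of maximum degree at most three whose leaves are the vertices of the graph. Each edge of the layout splits the vertices into two *sides* $A$ and $\bar A$. The *cut-rank* $\rho(A)$ is the rank over $\mathrm{GF}(2)$ of the $A\times\bar A$ adjacency matrix. The *rank-width* $\mathrm{rw}$ is the minimum over layouts of the largest cut-rank of a side, and is $0$ for a single vertex. A class has bounded rank-width if and only if it has bounded clique-width [16].

An *$A$-class* is a maximal set of vertices of $A$ with the same neighborhood in $\bar A$. There are at most $2^{\rho(A)}$ of them. We write $\mathrm{tw}$ for treewidth and $\mathrm{bw}$ for branchwidth.

## 3 Planar hosts

Suppose $H\preceq G$, and let $B_h:=S_\emptyset\triangle S_h$ be the support of $d_h$. Two sets of vertices *touch* if they intersect or are joined by an edge. The next lemma uses the exchange argument behind Chvátal's adjacency criterion [4]. In the terminology of Lee [13], it shows that $H$ is a region intersection graph over a subdivision of $G$.

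**Lemma 3.1** *Each $B_h$ is nonempty and induces a connected subgraph of $G$. Distinct vertices $h,g$ are adjacent in $H$ if and only if $B_h$ and $B_g$ touch.*

**Proof.** We have $B_h\neq\emptyset$ because $d_h\ne0$. Let $C$ be a component of $G[B_h]$. The sets $S_\emptyset\triangle C$ and $S_h\triangle C$ are stable, and their incidence vectors add up to $\chi^{S_\emptyset}+\chi^{S_h}$. By Lemma 2.1, $S_\emptyset\triangle C$ is $S_\emptyset$ or $S_h$. Hence $C=B_h$.

Suppose $h,g$ are nonadjacent, so that $\chi^{S_{hg}}=\chi^{S_\emptyset}+d_h+d_g$. At a vertex of $B_h\cap B_g$, the vectors $d_h$ and $d_g$ would have the same sign, giving an entry outside $\{0,1\}$. Thus $B_h\cap B_g=\emptyset$. Suppose $uv$ is an edge with $u\in B_h$ and $v\in B_g$. By symmetry, assume $v\notin S_\emptyset$. Then $v$ lies in both $S_g$ and $S_{hg}$, and $u$ lies in one of them, contradicting stability.

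Conversely, suppose $B_h$ and $B_g$ do not touch. The set $S:=S_\emptyset\triangle(B_h\cup B_g)$ agrees with $S_h$ or with $S_g$ on the ends of any given edge, so it is stable. Since $\chi^S+\chi^{S_\emptyset}=\chi^{S_h}+\chi^{S_g}$, Lemma 2.1 shows that $\{h,g\}$ is stable. □

**Lemma 3.2** *Every string graph $H$ on $\Sigma$ can be obtained, by path and gem contractions, from a graph of maximum degree at most three embedded in $\Sigma$.*

**Proof.** Take a standard representation of $H$ and disjoint small discs around its crossings. Consider the disc at a crossing of the strings $h$ and $g$. Its boundary meets the strings in four points $a_1,b_1,a_2,b_2$, in this cyclic order, with $a_1,a_2$ on $h$ and $b_1,b_2$ on $g$. Make these points vertices and draw the path $a_1b_1a_2b_2$ along the boundary. Replace the interior of the disc by a vertex $z$ joined to all four.

Replace each piece of string between consecutive discs by a path with one new *middle* vertex, and discard the end pieces. Replace each string without crossings by an isolated vertex. The resulting graph $G'$ is embedded in $\Sigma$ and has maximum degree at most four.

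Perform the gem contraction in every disc. Each string becomes an induced path in which every second vertex is a middle vertex, of degree two. Each crossing becomes an edge between the paths of its two strings, and there are no other edges. Path contractions at the middle vertices now shrink each path to a single vertex, leaving $H$.

Finally, replace the vertices $u$ of degree four in $G'$, one at a time, by paths $u'mu''$. Give two consecutive edges at $u$ to $u'$ and the other two to $u''$. This preserves the embedding, makes the maximum degree at most three, and is undone by path contractions. □

**Theorem 3.3** *For a graph $H$ and a closed surface $\Sigma$, the following are equivalent.*

1. *$H$ has a host that embeds in $\Sigma$.*
2. *$H$ is a string graph on $\Sigma$.*
3. *$H$ is obtained by path and gem contractions from a graph of maximum degree at most three that embeds in $\Sigma$.*

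**Proof.** Lemma 3.2 shows that (2) implies (3), and (3) implies (1) because $G_T\preceq G$.

Assume (1), and embed a host $G$ in $\Sigma$. Let $\Gamma_h\subseteq\Sigma$ consist of the vertices of $B_h$ and the closed half-edges at those vertices. By Lemma 3.1, $\Gamma_h$ is a connected finite graph drawn in $\Sigma$, so it is the image of a curve. Two sets $\Gamma_h,\Gamma_g$ intersect exactly when $B_h,B_g$ touch, that is, when $hg\in E(H)$. This proves (2). □

In particular, repeated use of [20, Theorem 3.4] lifts every facet of the stable set polytope of a string graph to a facet for a subcubic planar graph.

**Corollary 3.4** *Deciding whether a graph has a planar host is NP-complete. There are $n$-vertex graphs that have planar hosts, but only ones with $2^{\Omega(n)}$ vertices.*

**Proof.** Recognizing string graphs is NP-hard [11] and belongs to NP [18]. By [12], there are $n$-vertex string graphs that need $2^{\Omega(n)}$ crossings in every standard representation. Let $H$ be one of them, and take a straight-line drawing of a planar host with $N$ vertices.

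At every vertex and edge midpoint in $\Gamma_h$, add to $\Gamma_h$ a very short segment centered there, using different directions for different $h$. The enlarged set is traced by a polygonal curve with $O(N)$ segments, among them each short segment in full. Two of these curves are either disjoint or cross transversally on short segments. A small generic perturbation of the corners preserves both properties and leaves $O(n^2N^2)$ crossings. Smoothing self-crossings gives a standard representation, so $n^2N^2\ge2^{\Omega(n)}$. □

**Example 3.5** Join a vertex $1$ to every vertex of the path $2,3,4,5$. Add a triangle $6,7,8$ whose vertices are joined to $\{2,3\}$, $\{3,4\}$ and $\{4,5\}$, respectively. This graph is planar, and the gem contraction at $1$ turns it into $K_5$. Lifting the clique inequality of $K_5$ gives the facet-defining inequality

$$2x_1+x_2+2x_3+2x_4+x_5+x_6+x_7+x_8\le3.$$

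The hypertree and the inequality are those of [20, Example 3.5].

**Example 3.6** Let $H$ be obtained from a graph $J$ by subdividing each edge once, and let $G$ be a host of $H$. By Lemma 3.1, the sets $B_v$, $v\in V(J)$, are disjoint and connected. For each edge $e=uv$ of $J$, there is a path from $B_u$ to $B_v$ with interior in $B_e\setminus(B_u\cup B_v)$. These interiors avoid each other and all the sets $B_w$, $w\in V(J)$. Hence $J$ is a minor of $G$.

Thus no proper minor-closed class hosts all bipartite graphs. For $J=K_5$, we obtain a 15-dimensional stable set polytope, described by edge and nonnegativity inequalities, that is not a face of $\mathrm{STAB}(G)$ for any planar $G$.

## 4 Hosts of bounded treewidth

Every chordal graph is the touching graph of connected sets in a tree, so Lemma 3.1 might suggest that chordal graphs have hosts of bounded treewidth. They do not, because rank-width is a second obstruction.

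We say that a partition $(A,\bar A)$ of $V(G)$ has *complexity at most $m$* if the stable sets of $G$ can be divided into at most $m$ *types* with the following property. Whenever $S$ and $S'$ have the same type, the *mixture* $(S\cap A)\cup(S'\cap\bar A)$ is stable and has that type.

**Lemma 4.1** *Suppose $G$ has a layout in which the partition given by each edge has complexity at most $m$. If $H\preceq G$, then $\mathrm{rw}(H)\le7m+1$.*

**Proof.** Let $n=|V(H)|\ge2$. We write $D[X,Y]$ for the submatrix of $D$ with rows $X$ and columns $Y$.

*A layout of $H$.* Choose $W\subseteq V(G)$ such that $D[W,V(H)]$ is square and nonsingular. Root the layout of $G$ at a new node subdividing an edge, and let $A_t$ be the set of leaves below a node $t$. We choose sets $Y_t\subseteq V(H)$ such that $D[W\cap A_t,Y_t]$ is square and nonsingular, or empty.

At the root, take $Y_t=V(H)$. If $t$ has one child, it inherits $Y_t$. If $t$ has two children $t',t''$, the Laplace expansion along the rows $W\cap A_{t'}$ has a nonzero term, which gives a suitable partition $Y_t=Y_{t'}\cup Y_{t''}$. Each vertex of $H$ thus receives its own leaf. The subtree spanned by these leaves is a layout of $H$, each of whose edges has some $Y_t$ as a side.

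Fix a non-root node $t$, and put $A=A_t$ and $Y=Y_t$. It suffices to show that $\rho(Y)\le7m+1$ in $H$.

*A nearby cut.* Group the vertices $h$ of $H$ by the type of $S_h$.

Consider a group whose type is not that of $S_\emptyset$, and distinct $h,g$ in it. The two mixtures of $S_h$ and $S_g$ have the type of the group, so neither is $S_\emptyset$. By Lemma 2.1, they are $S_h$ and $S_g$. Hence $d_h$ and $d_g$ agree on $\bar A$ or agree on $A$. If the union of two equivalence relations contains all pairs, then one of them does. So the columns of the group all agree on $\bar A$, in which case we put the group in a set $L$, or else they all agree on $A$, and we put it in a set $R$. Let $m_L$ and $m_R$ count the groups so placed; then $m_L+m_R\le m$.

If $S_h$ has the type of $S_\emptyset$, mixing these two sets shows that $d_h$ vanishes on $\bar A$ or on $A$. Put $h$ in $L$ or $R$, respectively. Now $(L,R)$ partitions $V(H)$, and

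$$\operatorname{rank}D[\bar A,L]\le m_L,\qquad \operatorname{rank}D[A,R]\le m_R. \tag{1}$$

The columns of $D[A,Y]$ are independent, so $|Y\cap R|\le m_R$. Moreover,

$$|L|=\operatorname{rank}D[W,L]\le|W\cap A|+m_L=|Y|+m_L.$$

Thus $|L\setminus Y|=|L|-|Y|+|Y\cap R|\le m$, and $|Y\triangle L|\le2m$. Moving one vertex across a cut changes its cut-rank by at most one, so $\rho(Y)\le\rho(L)+2m$.

*Exceptional vertices.* Let $N_A$ be the space of vectors $y\in\mathbb R^{V(H)}$ for which $Dy$ is supported in $A$, and define $N_{\bar A}$ similarly. These spaces meet only in $0$, so their dimensions add up to at most $n$. By (1), the vectors of $N_A$ supported in $L$ form a space of dimension at least $|L|-m_L$. Likewise, those of $N_{\bar A}$ supported in $R$ form a space of dimension at least $|R|-m_R$. Therefore the spaces of restrictions satisfy

$$\dim(N_A|_R)+\dim(N_{\bar A}|_L)\le m. \tag{2}$$

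Call a vector *short* if it has at most four nonzero entries. Let $Z$ consist of the vertices of $R$ in the support of a short vector of $N_A$, and the vertices of $L$ in the support of a short vector of $N_{\bar A}$. Choosing bases among the restrictions of short vectors, we get $|Z|\le4m$ from (2).

*The rank of the cut.* Color each nonadjacent pair $(h,h')\in(L\setminus Z)\times(R\setminus Z)$ with the type of $S_{hh'}$. Suppose $(h,h')$ and $(g,g')$ have the same color. By Lemma 2.1,

$$(S_{hh'}\cap A)\cup(S_{gg'}\cap\bar A)=S_I\quad\text{for some } I\subseteq\{h,h',g,g'\}.$$

The vector $\chi^I-\chi^{\{g,g'\}}$ is short and lies in $N_A$. As $h',g'\notin Z$, we have $I\cap R=\{g'\}$. Similarly, $\chi^I-\chi^{\{h,h'\}}\in N_{\bar A}$ gives $I\cap L=\{h\}$. Thus $(h,g')$ is a nonadjacent pair of the same color.

Each color class is therefore a Cartesian product. The adjacency matrix between $L\setminus Z$ and $R\setminus Z$ is then the all-ones matrix minus at most $m$ matrices of rank one. Hence $\rho(L)\le|Z|+m+1\le5m+1$, and $\rho(Y)\le7m+1$. □

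**Lemma 4.2** *If $H\preceq G$ and $\mathrm{tw}(G)\le w$, then $\mathrm{rw}(H)\le7\cdot2^{w+1}+1$, and $H$ has no induced $K_{w+2,w+2}$.*

**Proof.** Take a tree decomposition of $G$ of width at most $w$ and maximum degree at most three, in which each vertex has its own leaf whose bag contains it. These leaves span a layout of $G$.

Consider an edge of the layout, with sides $A,\bar A$, and let $X$ be the bag at one of its ends. If $uv\in E(G)$ with $u\in A$ and $v\in\bar A$, the bags containing $u$ or $v$ form a subtree that includes both their leaves. So $u\in X$ or $v\in X$. It follows that $S\cap X$ can serve as the type of $S$, and Lemma 4.1 applies with $m=2^{w+1}$.

Now let $h_1,\dots,h_t$ and $g_1,\dots,g_t$ be the parts of an induced $K_{t,t}$ in $H$. By Lemma 3.1, the sets $B_{h_i}\cup B_{g_j}$ are connected and pairwise touch. By the Helly property of subtrees, some bag meets all of them. That bag meets every $B_{h_i}$ or every $B_{g_j}$. Each of these two families consists of disjoint sets, so $t\le w+1$. □

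Lemma 4.1 also applies when $\mathrm{rw}(G)\le r$. Take as the type of $S$ the set of $A$-classes and $\bar A$-classes that it meets, so that $m\le2^{2^{r+1}}$. Thus graphs with hosts of bounded rank-width have bounded rank-width.

For the converse, we use the theorem of Dvořák and Král' [6] that the chromatic number of a graph is bounded by a function of its rank-width and clique number. The division into small and large classes below follows Gurski and Wanke [9], who excluded $K_{t,t}$ as a subgraph.

**Lemma 4.3** *For all $r\ge0$ and $t\ge2$ there is a number $\kappa$ with the following property. Every $n$-vertex graph $H$ with $\mathrm{rw}(H)\le r$ and no induced $K_{t,t}$ has a host with treewidth less than $12\kappa$ and at most $8\kappa n$ vertices.*

**Proof.** We may assume $n\ge3$. Fix a layout of $H$ with all cut-ranks at most $r$ and all internal nodes of degree three. Call an $A$-class *small* if it contains no stable set of size $t$. The complement of $H$ and its induced subgraphs have rank-width at most $r+1$. By [6], there is $q=q(r,t)$ such that every small class is a union of $q$ disjoint cliques, where cliques may be empty.

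*Compatible families of cliques.* A *packing* of a side $A$ is a tuple $(K_1,\dots,K_q)$ of disjoint cliques in $A$ whose union is a union of $A$-classes. Its *pattern* records, for each $j$, the $A$-classes that $K_j$ meets. The pattern determines the union.

Identify $V(H)$ with $\{1,\dots,n\}$, and give a packing the cost $\sum_j\sum_{h\in K_j}j(q+1)^h$. Distinct packings have distinct costs. Call a packing *canonical* if it is the cheapest one with its pattern. Let $\mathcal K(A)$ be the set of cliques that occur in canonical packings of $A$. Then $|\mathcal K(A)|\le\kappa:=q\,2^{q2^r}$, and the following hold.

(a) Each vertex of a small $A$-class lies in a member of $\mathcal K(A)$ contained in that class.

(b) If $A'\subseteq A$ are sides and $K\in\mathcal K(A)$, then $K\cap A'\in\mathcal K(A')$.

For (a), take a packing whose union is the class, and pass to the canonical packing with its pattern.

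For (b), note that each $A'$-class is contained in an $A$-class. So a canonical packing $(K_j)$ of $A$ restricts to a packing of $A'$. Suppose a cheaper packing $(K'_j)$ of $A'$ has the same pattern as this restriction. Each vertex of $K'_j$ has the same neighbors outside $A'$ as some vertex of $K_j\cap A'$, so $(K_j\setminus A')\cup K'_j$ is a clique. These cliques form a packing of $A$ that is cheaper than $(K_j)$ and has the same pattern, a contradiction.

*The host.* Introduce variables $u_{A,K}$ and $\bar u_{A,K}$ for each side $A$ and each $K\in\mathcal K(A)$. Impose

$$u_{A,K}+\bar u_{A,K}=1,\qquad\text{and}\qquad \bar u_{\{h\},\emptyset}=1\ \text{ for } h\in V(H).$$

Each internal node of the layout divides $V(H)$ into three sides. For any two of them, $A'$ and $A''$, the union $A=A'\cup A''$ is also a side. Impose

$$\bar u_{A,K}+u_{A',K\cap A'}+u_{A'',K\cap A''}=1\qquad\text{for }K\in\mathcal K(A), \tag{3}$$

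which is meaningful by (b). For $K'\in\mathcal K(A')$ and $K''\in\mathcal K(A'')$ such that $K'\cup K''$ is a clique, also impose

$$u_{A',K'}+u_{A'',K''}\le1. \tag{4}$$

Let $G$ be the graph of this clique system. The layout has $2n-3$ edges, so $|V(G)|\le8\kappa n$. Give each internal node the bag of all variables belonging to the six sides of its three edges. This is a tree decomposition of $G$ with bags of size at most $12\kappa$.

*The face.* If $y$ is the incidence vector of a stable set of $H$, then

$$u_{A,K}=y_K,\qquad \bar u_{A,K}=1-y_K \tag{5}$$

is a 0/1 solution, and (5) is an injective affine map. Conversely, take a 0/1 solution and put $y_h:=u_{\{h\},\{h\}}$. By (3) and induction on $|A|$, the solution satisfies (5). It remains to show that $y_h+y_g\le1$ for each edge $hg$ of $H$.

Let $e_1,\dots,e_p$, $p\ge2$, be the edges of the path from $h$ to $g$ in the layout. Let $A_i\ni h$ and $\bar A_i\ni g$ be the sides of $e_i$. Let $C_i$ be the $A_i$-class of $h$, and $C'_i$ the $\bar A_i$-class of $g$. All edges between $C_i$ and $C'_i$ are present. As $H$ has no induced $K_{t,t}$, one of these two classes is small.

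The classes $C_1=\{h\}$ and $C'_p=\{g\}$ are small. So if $i\le p-1$ is largest such that $C_i$ is small, then $C'_{i+1}$ is small as well. By (a), there are $K'\in\mathcal K(A_i)$ and $K''\in\mathcal K(\bar A_{i+1})$ with $h\in K'\subseteq C_i$ and $g\in K''\subseteq C'_{i+1}$. Every vertex of $K'$ is adjacent to $g$, and hence to all of $K''$. Constraint (4), at the node shared by $e_i$ and $e_{i+1}$, now gives $y_h+y_g\le y_{K'}+y_{K''}\le1$. □

**Theorem 4.4** *For a class $\mathcal H$ of graphs, the following are equivalent.*

1. *For some $w$, every graph in $\mathcal H$ has a host of treewidth at most $w$.*
2. *$\mathcal H$ has bounded rank-width and, for some $t$, no graph in $\mathcal H$ has an induced $K_{t,t}$.*

*In that case the hosts can be chosen with $O(|V(H)|)$ vertices, where the constant and the treewidth bound depend only on $\mathcal H$.*

**Proof.** Combine Lemmas 4.2 and 4.3. □

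We have not optimized the bound in Lemma 4.3. The rank-width bound in Lemma 4.2 is optimal up to a constant factor.

**Proposition 4.5** *For every $w\ge5$, some split graph of rank-width at least $(2^{w-3}-4)/3$ has a host of treewidth at most $w$.*

**Proof.** Let $s=w-3$, and let $C$ be the set of the $N=2^s-1$ nonzero binary words of length $s$. Let $H$ consist of a clique on $C$ and, for each $U\subseteq C$, a vertex $v_U$ with neighborhood $U$.

Every layout of $H$ has an edge whose sides each contain at least $N/3$ vertices of $C$. One side, say $\bar A$, contains at least $2^{N-1}$ of the vertices $v_U$. These have at least $2^{|C\cap A|-1}$ different neighborhoods in $C\cap A$. Hence $\mathrm{rw}(H)\ge N/3-1$, as required.

For the host, take variables $b_1,\dots,b_s$. For each $U$, take a variable $v_U$ and a separate copy of the following clique system, whose variables $z,\bar z,c$ are indexed by binary words. Require $z_\varepsilon=1$ for the empty word. For $1\le i\le s$ and each word $p$ of length $i-1$, require

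$$z_p+\bar z_p=1,\qquad \bar z_p+z_{p0}+z_{p1}=1,\qquad c_p+b_i=1,$$

$$z_{p0}+b_i\le1,\qquad z_{p1}+c_p\le1.$$

Finally, require $z_p+v_U\le1$ for all $p\in U$.

In a 0/1 solution, $z_p=1$ exactly when $p$ is a prefix of $b=b_1\cdots b_s$. So a solution amounts to a word $b$ and a set of vertices $v_U$ with $b\notin U$. This is a stable set of $H$, where the zero word means that no vertex of $C$ is chosen.

Let $y$ be the incidence vector of this stable set. Every variable other than the $v_U$ is a function $f(b)$, and therefore equals the affine expression $f(0)(1-y_C)+\sum_{p\in C}f(p)y_p$. The coordinates of $y$ occur among the variables, so this affine map is injective. Hence the graph of the system is a host of $H$.

After deleting $b_1,\dots,b_s$, each component contains at most one $v_U$. Deleting that vertex leaves a graph whose blocks have at most three vertices. The treewidth is thus at most $s+3$. □

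By Theorem 3.3, hypertree contractions reach every graph that has a planar host. The situation for treewidth is different. Recall that a branch decomposition is a tree of maximum degree at most three whose leaves are the edges of the graph. Each tree edge splits the edges of the graph into two parts, and its *order* is the number of vertices incident with both parts. Branchwidth is the least possible maximum order. For graphs with at least one edge, $\mathrm{bw}\le\mathrm{tw}+1\le\max\{2,\frac32\mathrm{bw}\}$ [17].

**Theorem 4.6** *Every hypertree contraction satisfies $\mathrm{bw}(G_T)\le\mathrm{bw}(G)$. Consequently, if $H$ is obtained from $G$ by any sequence of hypertree contractions, then $\mathrm{tw}(H)+1\le\frac32(\mathrm{tw}(G)+1)$.*

**Proof.** For each edge of $G_T$, choose an edge of $G$ from which it arises. Restrict an optimal branch decomposition of $G$ to the chosen edges. Consider a tree edge that splits $E(G)$ into $E_1$ and $E_2$. Let $X$ be the set of vertices of $G$ incident with both parts, and let $X'$ be the corresponding set in $G_T$. A vertex of $X'$ other than $v_1,\dots,v_{k-1}$ lies in $X\setminus V_T$. So it suffices to show that at most $|X\cap V_T|$ of the vertices $v_i$ lie in $X'$.

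This is clear if $|X\cap V_T|\ge k-1$. Otherwise, any two hyperedges sharing $k-1$ vertices share a vertex outside $X$, so $G[V_T\setminus X]$ is connected. All edges incident with $V_T\setminus X$ then lie in the same part, say $E_1$. If $v_i\in X'$, some vertex of $V_i$ is incident with $E_2$, and that vertex must lie in $X$. The classes $V_i$ are disjoint, which proves the first assertion. The second follows from the inequalities of [17] quoted above. □

**Example 4.7** Let $G$ be the path $a_1\bar a_1a_2\bar a_2\cdots a_n\bar a_n$. The equations $x_{a_i}+x_{\bar a_i}=1$ define a face isomorphic to the simplex $1\ge x_{a_1}\ge\dots\ge x_{a_n}\ge0$. Thus $K_n$ has a host of treewidth one. By Theorem 4.6, hypertree contractions produce $K_n$ only from graphs of treewidth at least $2n/3-1$. By Theorem 3.3, they do produce it from a subcubic planar graph.
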